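# Efficient Inference for the Mean of a Variable Missing at Random Under Coordinatewise Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz, Carone and van der Laan (2015) gave conditions under which a second-order estimator of the mean of an outcome missing at random is efficient. For covariates on a cube, we construct an estimator that is efficient under weaker conditions and needs no bandwidth selection, density estimate, or knowledge of smoothness. Suppose that, in the $j$th covariate, the missingness score and the covariate density have Hölder smoothness $\alpha_j>0$ and the outcome regression has smoothness $\beta_j\ge0$. The estimator is efficient if $\max_j\alpha_jx_j+\max_j\beta_jx_j>1/2$ for every probability vector $x$, and this condition is necessary for uniform asymptotic linearity. Unless $\beta$ is a multiple of $\alpha$, it is strictly weaker than the condition on a product of approximation errors used in existing higher-order theory. For rougher densities we obtain a threshold involving three smoothness vectors. It is sharp for two covariates, and in every dimension when two of the vectors are proportional. In contrast with the isotropic case, the smoothness of the density can decide whether $\sqrt n$-consistent estimation is possible.

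## 1 Introduction

When an outcome is missing at random, efficient estimation of its mean involves two nuisance functions, the outcome regression and the missingness score. Doubly robust estimators are efficient if the product of the two estimation errors is $o_P(n^{-1/2})$. This requirement is demanding when the functions are rough or there are several covariates.

Díaz, Carone and van der Laan [6] relaxed it with a second-order targeted minimum loss-based estimator (2-TMLE). Their theorem assumes a smooth score and covariate density, a negligible third-order remainder, and a bandwidth that vanishes neither too quickly nor too slowly. They left open the choice of such a bandwidth.

Higher-order methods are reviewed in [21]. For isotropic Hölder smoothness $\alpha$ and $\beta$ in dimension $d$, higher-order influence functions give efficiency when $\alpha+\beta>d/2$ [16, 18], and the $\sqrt n$ rate is unattainable when $\alpha+\beta<d/2$ [17]. Liu, Mukherjee, Newey and Robins [12] reached this threshold without estimating the covariate density. For generic learners, Gu [8], building on [9], recently reduced the remainder to a product of approximation errors plus a squared stochastic error. The sufficient conditions in these works measure the quality of each nuisance function separately and multiply the two errors. If only the sizes of the estimation errors are known, a product cannot be avoided [2].

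The bias of a higher-order estimator is, however, an inner product of two residuals. If the score is rough in some covariates and the regression in others, the residuals can be nearly orthogonal. The difficulty is that both the inner product and the projection defining the residuals are weighted by an unknown density, which may restore their correlation. We bound the correlation that a density of given smoothness can create, and show that in a broad range of cases the resulting efficiency threshold is exact.

Section 2 recalls the existing conditions. Section 3 presents the estimator, the efficiency theorem and its converse. Section 4 works out two examples, and Section 5 states what remains open. The proofs are in the Appendix.

## 2 Review of First- and Higher-Order Estimation Theory

We observe $n$ independent copies of $O=(W,A,AY)\sim P_0$, where $A\in\{0,1\}$, $Y\in[0,1]$, and $W\in[0,1]^d$ has a Lebesgue density $q$. For a distribution $P$ let
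$$g(w)=P(A=1\mid W=w),\qquad \bar Q(w)=E_P(Y\mid A=1,W=w),\qquad H=1/g,\qquad f=gq .$$
A subscript $0$ refers to $P_0$, and $P_n$ is the empirical distribution. The target is $\psi_0=\Psi(P_0)$, where $\Psi(P)=E_P\bar Q(W)$. Its efficient influence function is
$$D^{(1)}(P)(O)=AH(W)\{Y-\bar Q(W)\}+\bar Q(W)-\Psi(P).$$
We call $\hat\psi$ *efficient* if $\hat\psi-\psi_0=P_nD^{(1)}(P_0)+o_P(n^{-1/2})$. For any bounded functions $H$ and $\bar Q$,
$$P_0\{AH(Y-\bar Q)+\bar Q\}-\psi_0=-\int f_0\,(H-H_0)(\bar Q-\bar Q_0). \tag{1}$$

Theorem 1 of [6] assumes that $g_0$ and $q_0$ both have $m_0+1$ continuous derivatives. It requires consistent nuisance estimators of bounded sectional variation norm, positivity bounds, and a bandwidth with $nh^{2d}\to\infty$. Efficiency then follows if the second-order remainder (1) is $o_P(n^{-1/2})$, or if both a third-order remainder and $h^{m_0+1}\|\hat{\bar Q}-\bar Q_0\|$ are $o_P(n^{-1/2})$.

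Estimators of higher order use a linear space $V$ of dimension $o(n)$. Let $\Pi_f$ be the orthogonal projection onto $V$ in $L^2(f_0)$. The bias that remains is the truncation bias of [16], which is the counterpart of the representation error in [6]:
$$B_n=\int f_0\,(H_0-\Pi_fH_0)(\bar Q_0-\Pi_f\bar Q_0). \tag{2}$$
It is customarily bounded by the Cauchy–Schwarz inequality.

For a vector $s$ of coordinatewise smoothness indices, put $\bar s=(\sum_j1/s_j)^{-1}$, with $\bar s=0$ if some $s_j=0$. The best worst-case approximation error of a $k$-dimensional space over the corresponding Hölder ball is of order $k^{-\bar s}$ [19]. Thus, for a score of smoothness $\alpha$ and a regression of smoothness $\beta$, the best condition that the product bound can give is
$$\bar\alpha+\bar\beta>1/2. \tag{3}$$
In the isotropic case this reads $\alpha+\beta>d/2$.

## 3 Estimation Under Coordinatewise Smoothness

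Fix $M\ge3$. For $s\in[0,\infty)^d$, let $\mathcal C(s)$ consist of the measurable functions bounded by $M$ that have the following property for each $j$ with $s_j>0$. With the other coordinates fixed, the derivatives in $w_j$ up to order $p=\lceil s_j\rceil-1$ are bounded by $M$, and the $p$th is Hölder of exponent $s_j-p$ with constant $M$. Nothing is required in a coordinate with $s_j=0$.

For $\alpha,\gamma\in(0,\infty)^d$ and $\beta\in[0,\infty)^d$, define
$$\mathcal M(\alpha,\beta,\gamma)=\{P:\ g\in\mathcal C(\alpha),\ \bar Q\in\mathcal C(\beta),\ f\in\mathcal C(\gamma),\ g\ge1/M,\ f\ge1/M\}.$$
If $\gamma\le\alpha$ coordinatewise, the condition $f\in\mathcal C(\gamma)$ is equivalent to $q\in\mathcal C(\gamma)$, up to the value of $M$. In particular, $\gamma=\alpha$ expresses the assumption of [6] that the density is as smooth as the score.

For $x\in[0,\infty)^d$, write $|x|=\sum_jx_j$ and $[x]_s=\max_js_jx_j$. Let $\Delta=\{x\ge0:|x|=1\}$. With an empty maximum equal to zero, define
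$$\theta=\min_{x,y\in\Delta}\Big\{[x]_\alpha+[y]_\beta+\max_{j:\,x_j\ne y_j}\gamma_j(x_j\vee y_j)\Big\}, \tag{4}$$
$$\theta^+=\min_{x,y\in\Delta}\Big\{[x]_\alpha+[y]_\beta+1\{x\ne y\}\,[x\vee y]_\gamma\Big\}, \tag{5}$$
$$\theta_0(\alpha,\beta)=\min_{x\in\Delta}\big\{[x]_\alpha+[x]_\beta\big\}.$$

A vector $x\in\Delta$ describes a grid of about $n$ boxes with sides $n^{-x_j}$. On this grid the score can oscillate with amplitude $n^{-[x]_\alpha}$, and on a grid $y$ the regression can oscillate with amplitude $n^{-[y]_\beta}$. If the grids differ, the two oscillations contribute to (2) only when the density oscillates too. This accounts for the third terms in (4) and (5).

**Lemma 1.**

1. *We have $\bar\alpha+\bar\beta\le\theta\le\theta^+\le\theta_0(\alpha,\beta)$. The first inequality is strict unless $\beta$ is a multiple of $\alpha$, in which case all four quantities are equal.*
2. *If $\gamma$ is a multiple of $\alpha$, then $\theta=\theta^+=\min\{\theta_0(\alpha,\beta),\ \bar\alpha+\theta_0(\gamma,\beta)\}$. The same holds with $\alpha$ and $\beta$ interchanged.*
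3. *If $\gamma\ge\alpha$ or $\gamma\ge\beta$ coordinatewise, then $\theta=\theta^+=\theta_0(\alpha,\beta)$.*
4. *If $d\le2$, then $\theta=\theta^+$.*

### 3.1 Estimator with a Hyperbolic Kernel

We use a kernel that contains grids of all shapes at once. It is the hyperbolic cross of approximation theory [5], which was used for adaptive anisotropic function estimation in [13]. Set
$$r=\lceil\log n\rceil,\qquad l_0=\lceil\sqrt r\,\rceil,\qquad L=\lfloor\log_2n\rfloor-l_0,$$
and take $n$ large enough that $L\ge dl_0$.

Let $\Pi^j_i$ be the orthogonal projection in $L^2([0,1]^d)$ onto the functions that, in coordinate $j$, are polynomials of degree less than $r$ on each dyadic interval of length $2^{-i}$. Put $\Lambda^j_{l_0}=\Pi^j_{l_0}$ and $\Lambda^j_i=\Pi^j_i-\Pi^j_{i-1}$ for $i>l_0$. For $l\in\{l_0,l_0+1,\dots\}^d$, let
$$\Lambda_l=\prod_{j=1}^d\Lambda^j_{l_j},\qquad \Pi=\sum_{|l|\le L}\Lambda_l .$$
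Let $V$ be the range of $\Pi$ and $K(w,w')$ its kernel. They depend only on $n$ and $d$. The following bound on the representation error is the main step of the analysis.

**Lemma 2.** *For this space $V$ and every $\epsilon>0$, we have $B_n=O(n^{-\theta+\epsilon})$ uniformly over $P_0\in\mathcal M(\alpha,\beta,\gamma)$.*

#### 3.1.1 A corresponding estimator

To simplify notation, suppose that $3$ divides $n$.

**Step 1.** *Split the sample.* Form three equal folds. From each of the first two, form $r^3$ disjoint batches of size $N=\lfloor n/(3r^3)\rfloor$.

**Step 2.** *Estimate the nuisance functions.* Starting from $u_0=0$, compute for $t=1,\dots,r^3$
$$u_t(w)=u_{t-1}(w)+\frac1{rN}\sum_{i\in\text{batch }t}K(w,W_i)\{Z_i-A_iu_{t-1}(W_i)\}. \tag{6}$$
On the first fold take $Z_i=1$ and call the last iterate $\hat H$. On the second take $Z_i=A_iY_i$ and call it $\hat{\bar Q}$.

**Step 3.** *Evaluate the influence function.* For $i$ in the third fold, compute
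$$U_i=A_i\hat H(W_i)\{Y_i-\hat{\bar Q}(W_i)\}+\hat{\bar Q}(W_i).$$

**Step 4.** *Rotate and average.* Permute the folds cyclically to obtain $U_1,\dots,U_n$. Let $\hat\psi$ and $\hat\sigma^2$ be their sample mean and variance.

**Theorem 1.** *Let $P_0\in\mathcal M(\alpha,\beta,\gamma)$. For every $\epsilon>0$,*
$$\hat\psi-\psi_0=P_nD^{(1)}(P_0)+O(n^{-\theta+\epsilon})+o_P(n^{-1/2}),\qquad \hat\sigma^2=P_0\{D^{(1)}(P_0)\}^2+o_P(1).$$
*Both statements hold uniformly over the model if every $\beta_j$ is positive. Moreover, $\hat\psi$ is efficient under either of the following conditions:*

- *(a) $\theta>1/2$;*
- *(b) $\bar Q_0$ is an $L^2$ limit of functions whose sectional variation norms are uniformly bounded.*

When the density is as smooth as the score, condition (a) becomes
$$\max_j\alpha_jx_j+\max_j\beta_jx_j>1/2\quad\text{for all }x\in\Delta. \tag{7}$$
Since $[x]_\alpha+[x]_\beta\ge[x]_{\alpha+\beta}$, it suffices that $\sum_j(\alpha_j+\beta_j)^{-1}<2$. In particular, it suffices that $\alpha_j+\beta_j>d/2$ for each $j$. The two functions can therefore compensate for each other one covariate at a time, and the analyst need not know which is smooth in which covariate. Under (a), with every $\beta_j$ positive, Wald intervals are asymptotically valid uniformly over the distributions in the model whose efficiency bound stays away from zero.

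**Comparison with earlier results.** On the cube, the hypotheses of Theorem 1 of [6] make $g_0$ and $q_0$ Lipschitz and bounded below, and its conditions 1 and 3 imply (b). Hence $\hat\psi$ is efficient at every such distribution, with no bandwidth or remainder condition. Part (b) is included for this comparison; efficiency under bounded sectional variation goes back to [20].

The advance is part (a). By Lemma 1, $\theta$ strictly exceeds the exponent in (3) whenever $\beta$ is not a multiple of $\alpha$. When it is a multiple, as in the isotropic case, we recover the known threshold.

The reduction of the error to $B_n$ uses existing ideas. Training the two nuisance estimators on separate folds is due to Newey and Robins [14]. Recursion (6) is a stochastic approximation [15], and it plays the role of the expansion of an inverse Gram matrix in [12, 16]. The new ingredient is Lemma 2. Its proof adapts the conjugation argument of Combes and Thomas [4] for the off-diagonal decay of an inverse; see also [11].

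### 3.2 Necessity of the Smoothness Condition

Call an estimator $\tilde\psi$ *uniformly asymptotically linear* on a model if
$$\tilde\psi-\Psi(P)=P_n\varphi_{n,P}+o_P(n^{-1/2})$$
uniformly in $P$, for some functions with $P\varphi_{n,P}=0$ and $\sup_{n,P}P\varphi_{n,P}^2<\infty$. The influence function need not be the efficient one.

**Theorem 2.** *If $\theta^+\le1/2$, no estimator is uniformly asymptotically linear on $\mathcal M(\alpha,\beta,\gamma)$. If $\theta^+<1/2$, there is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde\psi}\ \sup_{P\in\mathcal M(\alpha,\beta,\gamma)}P\Big(|\tilde\psi-\Psi(P)|\ge c\,n^{-2\theta^+/(1+2\theta^+)}\Big)\ge\frac14 .$$
*In that case the minimax rate is slower than $n^{-1/2}$ by a power of $n$.*

When the minimum in (5) has $x=y$, the proof uses the construction of [17] on rectangular boxes. When $x\ne y$, it puts independent random signs on two crossing grids and couples them through the density.

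Lemma 1 and the two theorems give the following.

**Corollary 1.** *Let $\alpha,\beta,\gamma$ have positive entries. Suppose that $\gamma\ge\alpha$, or $\gamma\ge\beta$, or two of the three vectors are proportional, or $d\le2$. Then a uniformly efficient estimator on $\mathcal M(\alpha,\beta,\gamma)$ exists if and only if $\theta>1/2$, and $\hat\psi$ is then such an estimator. In particular, for $\gamma=\alpha$, condition (7) is necessary and sufficient in every dimension.*

## 4 Illustrations

### 4.1 Illustration with $d=2$

Let $\alpha=(e,s)$ and $\beta=(s,e)$ with $0<e<s$. Then $[x]_\alpha+[x]_\beta\ge sx_2+sx_1=s$ on $\Delta$, with equality at $x=(1/2,1/2)$. For $\gamma=\alpha$, uniform efficiency is therefore possible exactly when $s>1/2$, however small $e$ is. The exponent in (3) is $2es/(e+s)$, which tends to zero with $e$. Efficiency thus requires no fixed polynomial rate of estimation, or even of approximation, for either nuisance function.

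Now take $\gamma=(c,c)$, and let $z$ be the largest coordinate of $x$ and $y$. Both $[x]_\alpha$ and $[y]_\beta$ are at least $\max\{\bar\alpha,s(1-z)\}$. Equality holds at $x=(z,1-z)$, $y=(1-z,z)$ when $1/2\le z\le s/(s+e)$. Minimizing over $z$ gives
$$\theta=\theta^+=\min\Big\{s,\ \frac{s(2e+c)}{s+e}\Big\}.$$
For $s=1$ and $e=1/4$, the estimator is efficient if $c>1/8$, whereas no estimator is uniformly $\sqrt n$-consistent if $c<1/8$. Rough designs are known to affect nonparametric rates in related problems [1, 10]. Here the smoothness of the design moves the boundary of the parametric rate itself.

### 4.2 Illustration with $d=5$

In the five-dimensional example of [6], the 2-TMLE requires the outcome regression to be estimated at a rate faster than $n^{-1/5}$. Take $\alpha=\gamma=(2,2,2,2,2)$ and $\beta=(0,0,0,s,s)$. The regression is then merely measurable in three covariates, and (3) fails because $\bar\alpha+\bar\beta=2/5$.

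By convexity and symmetry, the minimum defining $\theta_0$ is attained at a vector of the form $(u,u,u,v,v)$. This gives $\theta=\min\{2/3,(2+s)/5\}$. Hence $\hat\psi$ is efficient as soon as the regression has smoothness greater than $1/2$ in any two of the five covariates.

## 5 Discussion

One estimator, with tuning that depends only on $n$ and $d$, is efficient in every model with $\theta>1/2$. It avoids the bandwidth selection problem of [6], although we prove nothing about the selectors proposed there.

Several questions remain. For $d\ge3$, outside the cases in Corollary 1, we do not determine what happens when $\theta\le1/2<\theta^+$. The upper bound requires a density that is bounded below on a cube and has some positive smoothness. The estimator is not a substitution estimator, though truncating it to $[0,1]$ cannot increase its error. Finally, the tuning was chosen for the asymptotic analysis, and we make no claim about performance in small samples.

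## Appendix: Proofs

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue $L^2$, and $\|\cdot\|$ also denotes the operator norm. Constants $C$ may depend on $d,M,\alpha,\beta,\gamma,\epsilon$, and $n$ is large in terms of these quantities. The symbol $\lambda_n$ denotes a quantity $C(\log n)^C$ that may change from line to line. Let $s^*$ be the largest entry of $\alpha,\beta,\gamma$, and let $s_*=\min_j\min(1,\alpha_j,\gamma_j)$. Note that $2^L=n^{1-o(1)}$ and that $\lambda_n2^{-cl_0}\to0$ for every $c>0$.

Let $F$ be multiplication by $f_0$, and put $G=\Pi F\Pi+I-\Pi$. The operator $G$ is self-adjoint, commutes with $\Pi$, and has spectrum in $[1/M,M]$. The weighted projection is $\Pi_f=G^{-1}\Pi F$.

### A.1 Proof of Lemma 1

The objectives in (4) and (5) are lower semicontinuous, so their minima are attained. Write $J(x,y)$ for the objective in (4).

*Part 1.* We have $\min_\Delta[x]_s=\bar s$. If $s$ has positive entries, the unique minimizer is $x_j=\bar s/s_j$. The three inequalities follow from this and the definitions.

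If $\theta=\bar\alpha+\bar\beta$, the third term of $J$ vanishes at a minimizer. Then $x=y$, and this vector minimizes both $[\cdot]_\alpha$ and $[\cdot]_\beta$. Its entries $\bar\alpha/\alpha_j$ are positive. If $\bar\beta=0$, this forces $\beta=0$. Otherwise uniqueness gives $\bar\alpha/\alpha_j=\bar\beta/\beta_j$ for all $j$. In both cases $\beta$ is a multiple of $\alpha$. Conversely, if $\beta$ is a multiple of $\alpha$, a common minimizer gives $\theta_0(\alpha,\beta)=\bar\alpha+\bar\beta$.

*Part 2.* Given $x,y\in\Delta$, let $j$ attain $[y]_\alpha$, and hence also $[y]_\gamma$. If $x_j=y_j$, then $[x]_\alpha\ge[y]_\alpha$, so $J\ge\theta_0(\alpha,\beta)$. Otherwise the third term of $J$ is at least $[y]_\gamma$, so $J\ge\bar\alpha+\theta_0(\gamma,\beta)$.

Conversely, let $x$ minimize $[\cdot]_\alpha$. Then $[x\vee y]_\gamma=[y]_\gamma$ for every $y\in\Delta$, so $\theta^+\le\bar\alpha+\theta_0(\gamma,\beta)$. Together with part 1 this proves the formula. The argument is valid for all nonnegative vectors and is symmetric in $\alpha$ and $\beta$.

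*Part 3.* Apply part 2 with $\gamma=\alpha$ or $\gamma=\beta$, and use that $\theta$ is nondecreasing in $\gamma$.

*Part 4.* When $d\le2$, distinct points of $\Delta$ differ in every coordinate. ∎

We will also need the following fact:
$$J(x,y)\ge\theta L\quad\text{whenever }x,y\ge0\text{ and }|x|,|y|\ge L. \tag{8}$$
By homogeneity it suffices to take $L=1$. Let $\mathcal E=\{j:x_j=y_j\}$. If $\sum_{j\in\mathcal E}x_j\ge1$, replace both vectors by their normalized restriction to $\mathcal E$. Otherwise, scale down the coordinates outside $\mathcal E$, separately for $x$ and $y$, until both vectors lie in $\Delta$. Neither operation increases $J$, which proves (8).

### A.2 Proof of Lemma 2

The operator $S=F-FG^{-1}\Pi F$ is self-adjoint and vanishes on $V$. Therefore
$$B_n=\langle H_0,S\bar Q_0\rangle=\langle(I-\Pi)H_0,\ S(I-\Pi)\bar Q_0\rangle. \tag{9}$$

*A finite block decomposition.* Fix $\epsilon\in(0,1/2)$ and an integer $R\ge2s^*/\epsilon$. Let $l_1=\lceil\epsilon L\rceil$, which exceeds $l_0$ for large $n$. Define
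$$T^j_{l_1}=\Pi^j_{l_1},\qquad T^j_i=\Pi^j_i-\Pi^j_{i-1}\quad(l_1<i\le L),\qquad T^j_{L+1}=I-\Pi^j_L,$$
and put $T_l=\prod_jT^j_{l_j}$ for $l\in\{l_1,\dots,L+1\}^d$. These are at most $\lambda_n$ mutually orthogonal projections. They sum to $I$ and commute with $\Pi$, and $T_l(I-\Pi)=0$ if $|l|\le L$.

If $l_j>l_1$, Taylor's theorem in coordinate $j$ gives
$$\|T_lH_0\|\le\|(I-\Pi^j_{l_j-1})H_0\|\le C2^{-\alpha_jl_j}.$$
If the maximum in $[l]_\alpha$ is attained at a coordinate with $l_j=l_1$, then $[l]_\alpha\le s^*l_1$. The same reasoning applies to $\bar Q_0$, with a trivial bound when $\beta_j=0$. Hence
$$\|T_lH_0\|\le C2^{s^*l_1-[l]_\alpha},\qquad \|T_l\bar Q_0\|\le C2^{s^*l_1-[l]_\beta}. \tag{10}$$

*Off-diagonal decay of $F$.* Define
$$\rho(l,k)=\max_j\min\{\gamma_j(l_j\vee k_j),\ R|l_j-k_j|\}.$$
This satisfies the triangle inequality. Indeed, in each coordinate both expressions inside the minimum satisfy it. In the mixed case, $R\ge\gamma_j$ gives $\gamma_j(i\vee i')+R|i'-i''|\ge\gamma_j(i\vee i'')$.

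Suppose $l_j>k_j$. Then $\|T_lFT_k\|\le\|(I-\Pi^j_{l_j-1})F\Pi^j_{k_j}\|$. We bound the right side in two ways. In both we work in coordinate $j$ with the other coordinates fixed, and then integrate over them. Let $p$ be a piecewise polynomial of degree less than $r$ on the dyadic intervals of length $2^{-k_j}$. Call the dyadic intervals of length $2^{-(l_j-1)}$ *fine*.

First, replace $f_0$ by its averages on the fine intervals. The product of this step function with $p$ is fixed by $\Pi^j_{l_j-1}$. The norm is therefore at most $C2^{-s_*l_j}\le C2^{-s_*l_1}$.

Second, let $\tilde f$ be the piecewise Taylor polynomial of $f_0$ of degree $\lceil\gamma_j\rceil-1$ on the fine intervals, so that $\|f_0-\tilde f\|_\infty\le C2^{-\gamma_jl_j}$. Let $\tilde p$ be the best $L^2$ approximation of $p$ by polynomials of degree less than $R$ on those intervals. The $L^2$ Markov inequality states that $\|v'\|\le Cr^2h^{-1}\|v\|$ for a polynomial $v$ of degree less than $r$ on an interval of length $h$. Together with Poincaré's inequality, it yields
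$$\|p-\tilde p\|\le C2^{-Rl_j}\|p^{(R)}\|\le Cr^{2R}2^{-R(l_j-k_j)}\|p\|,$$
where the derivative is taken piecewise. Once $r>R+s^*$, the product $\tilde f\tilde p$ is fixed by $\Pi^j_{l_j-1}$. The norm is therefore also at most $\lambda_n\{2^{-\gamma_jl_j}+2^{-R(l_j-k_j)}\}$.

The case $l_j<k_j$ follows by taking adjoints. For $l\ne k$, choose $j$ attaining $\rho(l,k)$ and take a weighted geometric mean of the two bounds:
$$\|T_lFT_k\|\le\lambda_n\,2^{-\epsilon s_*l_1}\,2^{-(1-\epsilon)\rho(l,k)}. \tag{11}$$

*Off-diagonal decay of $S$.* Fix $k$ and set $\Omega=\sum_l2^{(1-\epsilon)\rho(l,k)}T_l$. Conjugation by $\Omega$ leaves the diagonal blocks unchanged. By the triangle inequality for $\rho$ and (11),
$$\|\Omega F\Omega^{-1}-F\|\le\sum_{l\ne l'}2^{(1-\epsilon)\rho(l,l')}\|T_lFT_{l'}\|\le\lambda_n2^{-\epsilon s_*l_1}\to0,$$
uniformly in $k$ and $P_0$. Since $\Omega$ commutes with $\Pi$, the same bound holds for $\|\Omega G\Omega^{-1}-G\|$. Thus $\|\Omega G^{-1}\Omega^{-1}\|\le2M$ for large $n$, and consequently $\|\Omega S\Omega^{-1}\|\le C$. Taking the $(l,k)$ block gives
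$$\|T_lST_k\|\le C2^{-(1-\epsilon)\rho(l,k)}. \tag{12}$$

*Summation.* Put $X(l,k)=[l]_\alpha+[k]_\beta+\rho(l,k)$. By (9), (10) and (12),
$$|B_n|\le C2^{2s^*l_1}\sum_{|l|>L,\ |k|>L}2^{-(1-\epsilon)X(l,k)} .$$
Fix a pair in this sum and write $\rho=\rho(l,k)$. In each coordinate with $R|l_j-k_j|\le\rho$, replace both entries by $l_j\vee k_j$. This increases each of $[l]_\alpha$ and $[k]_\beta$ by at most $s^*\rho/R$. In every other coordinate, $\gamma_j(l_j\vee k_j)\le\rho$. Applying (8) to the modified pair gives
$$\theta L\le X(l,k)+2s^*\rho/R\le(1+\epsilon)X(l,k).$$
It follows that
$$|B_n|\le\lambda_n\,2^{2s^*\epsilon L-\theta L(1-\epsilon)/(1+\epsilon)}.$$
Since $2^L=n^{1-o(1)}$ and $\epsilon$ is arbitrary, the lemma follows. ∎

### A.3 Proof of Theorem 1

*Bounds in supremum norm.* Expansion in Legendre polynomials shows that the univariate kernel of $\Pi^j_i$ is at most $r^22^i$ on the diagonal. In each argument it is supported on one interval of length $2^{-i}$, so the Cauchy–Schwarz inequality gives $\|\Pi^j_iv\|_\infty\le r\|v\|_\infty$. Consequently,
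$$\|\Pi v\|_\infty\le\lambda_n\|v\|_\infty,\qquad \kappa:=\sup_wK(w,w)\le\lambda_n2^L\le\lambda_nn2^{-l_0}. \tag{13}$$

Let $\bar f$ be the average of $f_0$ on each dyadic cube of side $2^{-l_0}$. Multiplication by $\bar f$ commutes with $\Pi$, and $\|f_0-\bar f\|_\infty\le C2^{-s_*l_0}$. For $v\in V$,
$$(I-G/r)v=(1-\bar f/r)v-\Pi\{(f_0-\bar f)v\}/r .$$
By (13), for large $n$,
$$\|(I-G/r)v\|_\infty\le\{1-1/(2Mr)\}\|v\|_\infty,\qquad v\in V. \tag{14}$$
Summing the Neumann series gives $\|G^{-1}v\|_\infty\le2M\|v\|_\infty$ on $V$. Hence $\|\Pi_fv\|_\infty\le\lambda_n\|v\|_\infty$ for every bounded $v$.

The space $V$ contains all step functions on these cubes. Therefore
$$\|H_0-\Pi_fH_0\|_\infty\le\lambda_n2^{-s_*l_0}\to0,\qquad \|\bar Q_0-\Pi_f\bar Q_0\|\le M\|(I-\Pi)\bar Q_0\|\to0. \tag{15}$$
The second limit is uniform over the model if every $\beta_j$ is positive. All other bounds used for the expansion are uniform without this restriction.

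*The recursion.* Let $u$ denote $H_0$ or $\bar Q_0$, according to the fold, and let $u^*=\Pi_fu$. In both cases $q_0E(Z\mid W)=f_0u$. Thus (6) can be written
$$u_t-u^*=(I-G/r)(u_{t-1}-u^*)+\xi_t/r,$$
where the $\xi_t$ are martingale differences with values in $V$. By (14), $\|Eu_t\|_\infty\le\lambda_n$ for all $t$, and
$$\|Eu_{r^3}-u^*\|_\infty\le\lambda_ne^{-r^2/(2M)}\le1/n.$$

Let $\nu_t=\sup\{\operatorname{Var}\langle u_t,v\rangle:v\in V,\ \|v\|\le1\}$. Since $u_t(w)=\langle u_t,K(\cdot,w)\rangle$, we have $Eu_t(w)^2\le\lambda_n+\kappa\nu_t$. Batch $t$ is independent of $u_{t-1}$, and $q_0\le M^2$. For $v\in V$ with $\|v\|\le1$, it follows that
$$E\langle\xi_t,v\rangle^2\le\frac2N\int q_0\,v^2\,(1+Eu_{t-1}^2)\le\frac{\lambda_n+C\kappa\nu_{t-1}}N .$$
Because $\|I-G/r\|\le1$, we obtain $\nu_t\le(1+C\kappa/N)\nu_{t-1}+\lambda_n/N$. Here $\nu_0=0$, and $r^3\kappa/N\to0$ by (13). Hence $\nu_{r^3}\le\lambda_n/n$. The error $\zeta=u_{r^3}-u^*\in V$ therefore satisfies
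$$E\langle\zeta,v\rangle^2\le\frac{\lambda_n}n\|v\|^2\quad(v\in L^2),\qquad \sup_wE\zeta(w)^2\le\lambda_n2^{-l_0}. \tag{16}$$

*The expansion.* Consider one rotation of the folds. Write $\zeta_H$ and $\zeta_Q$ for the two errors, which are independent. The projection residuals are orthogonal to $V$ in $L^2(f_0)$, so
$$\int f_0(\hat H-H_0)(\hat{\bar Q}-\bar Q_0)=B_n+\langle\zeta_H,f_0\zeta_Q\rangle .$$
Conditioning on $\zeta_Q$ and using (16),
$$E\langle\zeta_H,f_0\zeta_Q\rangle^2\le\lambda_n2^{-l_0}/n=o(1/n).$$

Let $U_i^0=\psi_0+D^{(1)}(P_0)(O_i)$. For $i$ in the third fold, $U_i-U_i^0$ is the value at $O_i$ of
$$(1-AH_0)(\hat{\bar Q}-\bar Q_0)+A(\hat H-H_0)(Y-\bar Q_0)-A(\hat H-H_0)(\hat{\bar Q}-\bar Q_0).$$
By (15) and (16), both $\sup_wE\{\hat H(w)-H_0(w)\}^2$ and $E\|\hat{\bar Q}-\bar Q_0\|^2$ tend to zero. Independence of the folds then gives $E(U_i-U_i^0)^2\to0$.

Given the first two folds, these differences are independent and identically distributed, and (1) gives their mean. Their average over the third fold is thus $-B_n+o_P(n^{-1/2})$. Averaging the three rotations,
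$$\hat\psi-\psi_0=P_nD^{(1)}(P_0)-B_n+o_P(n^{-1/2}). \tag{17}$$
Lemma 2 now gives the stated expansion, and efficiency under (a). Consistency of $\hat\sigma^2$ follows from $E(U_i-U_i^0)^2\to0$ and the boundedness of $U_i^0$.

*Condition (b).* By the Cauchy–Schwarz inequality and the optimality of $\Pi_f$ in $L^2(f_0)$,
$$|B_n|\le M\|(I-\Pi)H_0\|\,\|(I-\Pi)\bar Q_0\|.$$
As in (10), $\|\Lambda_lH_0\|\le C2^{s^*l_0-[l]_\alpha}$, and $[l]_\alpha\ge\bar\alpha|l|$. Summing over $|l|>L$ gives $\|(I-\Pi)H_0\|\le n^{-\bar\alpha+o(1)}$.

A function of bounded sectional variation is almost everywhere an integral of the indicators $1\{w\ge z\}$, $z\in[0,1]^d$, against a signed measure. The total variation of this measure is at most a constant, depending on $d$, times the sectional variation norm [7, 20]. For $i>l_0$, the operator $\Lambda^j_i$ annihilates a univariate indicator outside one interval of length $2^{-(i-1)}$. Hence
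$$\|\Lambda_l1\{\cdot\ge z\}\|\le C2^{-(|l|-dl_0)/2}.$$
Summing over $|l|>L$, integrating in $z$ and passing to the $L^2$ limit gives $\|(I-\Pi)\bar Q_0\|\le n^{-1/2+o(1)}$. Since $\bar\alpha>0$, we obtain $B_n=o(n^{-1/2})$, and (17) completes the proof. ∎

### A.4 Proof of Theorem 2

Let $(x,y)$ attain the minimum in (5), and let $k$ be large.

*Two grids.* Partition the cube into dyadic boxes with sides $2^{-\lceil x_j\log_2k\rceil}$, and call this grid $\mathcal X$. Define $\mathcal Y$ in the same way from $y$. Every box has volume at most $1/k$. A *cell* is a nonempty intersection of a box of $\mathcal X$ and a box of $\mathcal Y$.

Choose an infinitely differentiable $\phi$ supported in $(0,1)$ with $|\phi|\le1$, $\int\phi=0$, and $\phi=1$ on $[1/4,1/2]$. For a box $I$, let $\phi_I$ be the tensor product of $d$ copies of $\phi$, rescaled to $I$ and not normalized. For a small constant $c_0\le1/2$, put
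$$a=c_0k^{-[x]_\alpha},\qquad b=c_0k^{-[y]_\beta}.$$

If $x=y$, let $\sigma=\tau=\sum_{I\in\mathcal X}\sigma_I\phi_I$ with independent uniform signs $\sigma_I$, and set $\eta=0$. Then $\sigma$ integrates to zero on each cell, and $\mu:=\int\sigma^2\in[4^{-d},1]$.

If $x\ne y$, set $\eta=c_0k^{-[x\vee y]_\gamma}$. Since $|x|=|y|$, there are coordinates $j_1,j_2$ with $x_{j_1}>y_{j_1}$ and $y_{j_2}>x_{j_2}$. Retain a box of $\mathcal X$ only if its side in coordinate $j_1$ lies in the second quarter of the corresponding interval of $\mathcal Y$. Retain boxes of $\mathcal Y$ by the symmetric rule in coordinate $j_2$. With independent uniform signs on all retained boxes, put
$$\sigma=\sum_{I\in\mathcal X\text{ retained}}\sigma_I\phi_I,\qquad \tau=\sum_{I\in\mathcal Y\text{ retained}}\tau_I\phi_I .$$
On a cell where $\sigma$ is not identically zero, $\tau$ is constant in $w_{j_1}$, while $\sigma$ integrates to zero in $w_{j_1}$. By this and the symmetric statement,
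$$\int_{\rm cell}\sigma\tau^p=\int_{\rm cell}\sigma^p\tau=0,\qquad p=0,1,2. \tag{18}$$
The number $\mu:=\int\sigma^2\tau^2$ does not depend on the signs, and it lies in $[16^{-d},1]$. To see this, note that for large $k$ the two sides in each coordinate are either equal or differ by a factor of at least four. The points lying in the second quarter of both of their intervals then have measure at least $1/16$. On the product of these sets, $\sigma^2\tau^2=1$.

*Two mixtures.* For $\iota\in\{-1,1\}$, take $Y$ binary and
$$f=\frac{1+\eta\sigma\tau}2,\qquad \frac1g=2+a\sigma,\qquad \bar Q=\frac{1+\iota b\tau}2 .$$
In both cases above, $q=(1+\eta\sigma\tau)(1+a\sigma/2)$ gives each cell its Lebesgue measure. In particular, $q$ is a probability density.

The $p$th derivatives in $w_j$ of $\sigma$, $\tau$ and $\sigma\tau$ are bounded by constants times $k^{px_j}$, $k^{py_j}$ and $k^{p(x_j\vee y_j)}$, respectively. For small $c_0$, all of these distributions therefore belong to $\mathcal M(\alpha,\beta,\gamma)$. Expanding $\int q\bar Q$, and using (18) when $x\ne y$, gives
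$$\Psi=\frac12+\iota t,\qquad t=\begin{cases}ab\mu/4,&x=y,\\ ab\eta\mu/4,&x\ne y.\end{cases}$$
Thus $t$ is nonrandom and lies between two positive constant multiples of $k^{-\theta^+}$.

Let $\mathbb P_\pm$ be the laws of the sample, averaged over the signs, for $\iota=\pm1$. Write $d_H^2=\int(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})^2$. We claim that
$$d_H^2\le Ct^2n^2/k\qquad\text{if }k\ge700n. \tag{19}$$

*Proof of (19).* The cells containing $W_1,\dots,W_n$ have a law that depends neither on the signs nor on $\iota$. Condition on these cells. Join two observations if they share a box of $\mathcal X$ or a box of $\mathcal Y$. Distinct connected components involve disjoint sets of signs, so they are conditionally independent under both mixtures.

Take as reference the distribution with $a=b=\eta=0$. The likelihood ratio of one observation, with or without conditioning on its cell, is
$$\{1+\eta\sigma(W)\tau(W)\}\,\{1+(1-A)a\sigma(W)+A(2Y-1)\iota b\tau(W)\}.$$
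For a component of $m$ observations, the mixture likelihood ratio $p_\iota$ is the average over the signs of a product of $m$ such terms. It is at least $4^{-m}$. It is also a polynomial in $(a,\iota b,\eta)$ whose absolute coefficients sum to at most $4^m$.

Suppose $x\ne y$. Reversing all signs in $\sigma$, or all signs in $\tau$, shows that the three exponents in each monomial have the same parity. Every monomial that depends on $\iota$ is therefore divisible by $ab\eta$. If $x=y$, reversing all signs shows in the same way that every such monomial is divisible by $ab$. In both cases $|p_+-p_-|\le C4^mt$. If $m=1$, no monomial contains both $a$ and $b$, so $p_+=p_-$. The squared Hellinger distance for a component is consequently at most $C64^mt^2\,1\{m\ge2\}$.

Given its cell, an observation is joined to any other specified observation with probability at most $2/k$. By removing leaves one at a time, a specified tree on $m$ observations is present with probability at most $(2/k)^{m-1}$. By Cayley's formula, the expected number of components of size $m$ is at most
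$$\binom nm m^{m-2}(2/k)^{m-1}\le en\,(2en/k)^{m-1}.$$
Squared Hellinger distance is subadditive over products. Averaging over the cells gives
$$d_H^2\le Ct^2n\sum_{m\ge2}(128en/k)^{m-1},$$
which proves (19).

*The case $\theta^+<1/2$.* Take $k=C_1n^{2/(1+2\theta^+)}$ with $C_1$ large. By (19), the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $d_H\le1/2$. Under one of the two mixtures, any estimator then has error at least $t$ with probability at least $1/4$. The same holds for some distribution in that mixture, which is the stated bound. Since $\sqrt n\,t\to\infty$, Chebyshev's inequality also rules out uniform asymptotic linearity.

*The case $\theta^+=1/2$.* We use a constrained risk argument in the spirit of [3]. Suppose that $\tilde\psi$ is uniformly asymptotically linear with $P\varphi_{n,P}^2\le v$. Take $k=C_1n$ and put $\delta_n=\sqrt n\,t$. Then $\delta_n$ lies between two positive constant multiples of $C_1^{-1/2}$. For large $C_1$ we have $\delta_n\le1$ and, by (19), $d_H\le C\delta_nC_1^{-1/2}$.

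Let $X_n$ be $\sqrt n(\tilde\psi-1/2)$ truncated to $[-C_2,C_2]$. Under each distribution in the mixtures, $\iota\delta_n+\sqrt nP_n\varphi_{n,P}$ has mean $\iota\delta_n$ and second moment at most $v+1$. Its truncation differs from $X_n$ by a bounded quantity that tends to zero in probability, uniformly. Hence
$$|E_\pm X_n\mp\delta_n|\le\frac{v+1}{C_2}+o(1),\qquad E_\pm X_n^2\le v+1+o(1).$$
The Cauchy–Schwarz inequality gives $|E_+X_n-E_-X_n|\le d_H(2E_+X_n^2+2E_-X_n^2)^{1/2}$. Therefore
$$2\delta_n\le C\sqrt{v+2}\;C_1^{-1/2}\delta_n+\frac{2(v+1)}{C_2}+o(1).$$
Choose $C_1$ so that the first term on the right is at most $\delta_n$. For this $C_1$, the sequence $\delta_n$ is bounded away from zero, so a large $C_2$ gives a contradiction. ∎
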